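# The price of unknown parameters in model checks for inverse regression with convolution-type operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a parametric model can be checked in inverse regression with Gaussian errors and a convolution operator whose degree of ill-posedness is $\beta>0$. Signals are supported in $[0,1]$, deviations from the model are Hölder smooth of order $s>1$, and the design has $N$ points per unit length on a sufficiently wide window. A simple hypothesis is then testable at the rate $N^{-2s/(4s+4\beta+1)}$. We show that finitely many unknown parameters can slow this rate by a power of $N$.

For models with uniformly bounded variation and polynomial covering numbers, the loss is described by a modulus of continuity, up to a logarithmic factor in its argument. For bounded step functions with at most $k\ge2$ jumps we find the exact minimax rate. If $\beta\ge1/2$, it equals the rate of nonparametric estimation, $N^{-2s/(4s+4\beta+2)}$, while the minimum distance $L_2$-statistic misses alternatives at distance of order $N^{-2s/(4s+4\beta+3)}$ for every bandwidth between $1/(\pi N)$ and $1/\log^2N$. If $\beta>1/2$, the exponent of the estimation rate already occurs for a regular one-parameter family.

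*Keywords:* Inverse problems, Goodness-of-fit tests, Composite hypotheses, Minimax lower bounds, Step functions.

## 1 Introduction

Suppose that we observe

$$Y_{i,n}=Kf(x_{i,n})+\varepsilon_{i,n},\qquad x_{i,n}=\frac{i}{na_n},\qquad i=-n,\dots,n. \tag{1}$$

Here $Kf=f*\psi$ is the convolution with a known function $\psi$, and the errors are independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma>0$. We assume that $a_n\to0$ and $N:=na_n\to\infty$. The task is to decide whether $f$ belongs to a parametric model $\mathcal M$.

Bissantz, Dette and Proksch (2012) proposed an $L_2$-statistic for this purpose. Their Theorem 3 states that, under regularity conditions, estimating the parameter leaves the limiting null distribution of the statistic unchanged. One may hope for a similar statement about power: a suitable test should detect smooth deviations from a finite dimensional model as well as it detects smooth deviations from a single function. We determine how far this hope is justified.

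For simple hypotheses in inverse problems the minimax separation rates are known, see Butucea (2007), Ingster et al. (2012) and Laurent et al. (2012). Laurent et al. (2011) showed that they can be attained by tests designed for $Kf$. The rates can deteriorate if the operator is observed with noise (Marteau and Sapatinas (2017), Schluttenhofer and Johannes (2020)).

In direct regression, regular parametric hypotheses can be tested at the same rates as simple ones, see Horowitz and Spokoiny (2001), Guerre and Lavergne (2002) and Baraud et al. (2003). Breunig and Chen (2024) obtain results of this kind in instrumental regression, which is ill-posed, for structural functions in a smoothness class. For nonparametric or high dimensional null hypotheses the rate is known to depend on the geometry of the hypothesis (Comminges and Dalalyan (2013), Blanchard et al. (2018)). We are not aware of an earlier example in which a fixed finite dimensional model changes the exponent of the rate although the operator is known.

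Such examples exist, and they include the simplest model for a uniformly bright object: an interval of unknown position, width and brightness. More generally we treat step functions with at most $k$ jumps, whose estimation in inverse regression was studied by Boysen et al. (2009). The mechanism is as follows. A thin spike can have a considerable $L_2$-norm and still be invisible after convolution, and it uses up two of the $k$ jumps. A low smooth plateau can imitate two further jumps. The data then look as if they came from the model, although a good approximation of the signal needs more than $k$ jumps.

Section 2 contains the notation and the assumptions. In Section 3 we bound the separation rate of a general model from both sides, and we find how smooth a model must be to guarantee that its parameters cost nothing. Section 4 gives the exact rate for step functions and a one-parameter example. In Section 5 we show that the minimum distance $L_2$-statistic misses this rate by a power of $N$ if $\beta\ge1/4$. All proofs are in Section 6.

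## 2 Prerequisites. Separation rates, notation and assumptions

We write $\mathcal Ff(\omega)=\int f(t)e^{-i\omega t}dt$, and $\|\cdot\|$ for the norm of $L_2(\mathbb R)$. We put $d(f,\mathcal M)=\inf_{m\in\mathcal M}\|f-m\|$. The letters $c$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

**Assumption A:** The function $\psi$ is real and integrable, and for some $\beta>0$

$$c(1+|\omega|)^{-\beta}\le|\mathcal F\psi(\omega)|\le C(1+|\omega|)^{-\beta},\qquad\omega\in\mathbb R.$$

For integrable $\psi$ this follows from the conditions of Bissantz et al. (2012). The next assumption says that the window is wide enough.

**Assumption B:** $\displaystyle N\int_{|x|>1/a_n-1}\psi^2(x)\,dx\to0$.

For the Laplace density we have $\beta=2$, and one may take $a_n=1/\log n$.

**Assumption C:** The functions in $\mathcal M\neq\emptyset$ vanish outside $[0,1]$ and have uniformly bounded total variation. For every $\delta\in(0,1)$, the set $\mathcal M$ is covered by at most $C\delta^{-C}$ balls of radius $\delta$ in $L_2(\mathbb R)$.

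The covering condition holds whenever $\mathcal M$ is a Hölder continuous image of a bounded subset of a Euclidean space. Neither identifiability nor differentiability is required.

Fix $s>1$ and $L>0$, and let $s_0$ be the largest integer below $s$. Let $U$ be the set of functions $u:\mathbb R\to\mathbb R$ which vanish outside $[0,1]$ and satisfy $|u^{(s_0)}(x)-u^{(s_0)}(y)|\le L|x-y|^{s-s_0}$ for all $x,y$. We test

$$H_0:f\in\mathcal M\qquad\text{against}\qquad H_1(\rho):f\in\mathcal M+U,\quad d(f,\mathcal M)\ge\rho. \tag{2}$$

Fix $\alpha\in(0,1)$. The separation rate $\rho_n(\mathcal M)$ is the infimum of all $\rho$ for which some test has maximal errors of the first and second kind with sum at most $\alpha$. Tests may be randomized and may depend on $s$ and $L$. We use the abbreviations

$$R_j=N^{-2s/(4s+4\beta+j)},\qquad j=1,2,3. \tag{3}$$

Thus $R_1$ is the classical rate for a simple hypothesis. The slower rate $R_2=N^{-s/(2s+2\beta+1)}$ is the familiar rate of estimation in deconvolution (see Fan (1991)).

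## 3 Testing of a general parametric hypothesis

In the spirit of Donoho and Liu (1991), define the modulus

$$\Omega(\delta)=\sup\big\{d(f,\mathcal M):\ f\in\mathcal M+U,\ \|K(f-m')\|\le\delta\text{ for some }m'\in\mathcal M\big\}. \tag{4}$$

**Theorem 1.** *Let Assumptions **A**, **B** and **C** hold. Then for all large $n$*

$$\max\Big\{cR_1,\ \Omega\big(cN^{-1/2}\big)\Big\}\le\rho_n(\mathcal M)\le CR_1+\Omega\Big(C\sqrt{\log N/N}\Big).$$

If $\mathcal M$ is a single function, then $\Omega(\delta)\le C\delta^{s/(s+\beta)}$ by (6) and (7) below, and we recover the known rate $R_1$. If $K$ were the identity, we would have $\Omega(\delta)\le\delta$ for every model. The second term therefore matters only because of ill-posedness.

The modulus can be bounded in terms of the smoothness of the model. Consider the condition

$$\sup_{m\in\mathcal M}\int_{|\omega|>T}|\mathcal Fm(\omega)|^2d\omega\le CT^{-2r}\qquad\text{for all }T\ge1. \tag{5}$$

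Under Assumption **C** it always holds with $r=1/2$.

**Theorem 2.** *Let Assumptions **A** and **B** hold, and put $r^*=4\beta s/(4\beta+1)$.*

*(a) If $\mathcal M$ satisfies Assumption **C** and (5) with $r\in[1/2,s]$, then for all large $n$*

$$\rho_n(\mathcal M)\le CR_1+C(\log N/N)^{r/(2r+2\beta)}.$$

*In particular, $\rho_n(\mathcal M)\asymp R_1$ if $r>r^*$.*

*(b) If $1/2<r<r^*$, there is a function $m$ such that $\mathcal M=\{\vartheta m:|\vartheta|\le1\}$ satisfies Assumption **C** and (5), and*

$$\rho_n(\mathcal M)\ge N^{-r/(2r+2\beta)}/\log N\qquad\text{for infinitely many }n.$$

The bound in (b) exceeds $R_1$ by a power of $N$. So the threshold $r^*$, whenever it exceeds $1/2$, cannot be lowered. This is true even for linear models of the type considered in Example 1 of Bissantz et al. (2012). The function $m$ in (b) is constructed for the purpose. In the next section a loss occurs for a standard model and for all large $n$.

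## 4 Testing of step function models

Let $\mathcal M_k$ be the set of step functions $m:\mathbb R\to[-1,1]$ which vanish outside $[0,1]$ and have at most $k$ jumps. Rounding the levels and the jump positions shows that Assumption **C** holds.

**Theorem 3.** *Let Assumptions **A** and **B** hold, and let $k\ge2$ be fixed. Then*

$$\rho_n(\mathcal M_k)\asymp\begin{cases}R_1&\text{if }\ \beta(2s-1)<1/4,\\ (\log N/N)^{1/(4\beta+2)}&\text{if }\ 1/4\le\beta(2s-1)<1/2,\\ R_2&\text{if }\ \beta(2s-1)\ge1/2.\end{cases}$$

*If $k=2$ and $\beta\ge1/2$, the lower bound remains valid when the alternative is restricted to those $f$ which have a unique best approximation $m_f\in\mathcal M_2$ and satisfy $f-m_f\in U$.*

The third case includes all $\beta\ge1/2$, because $s>1$. In that case every single member of $\mathcal M_k$ can be tested at the rate $R_1$, but for the model as a whole the usual advantage of testing over estimation disappears. The last sentence of the theorem shows that the effect persists if smoothness is imposed on the residual from the best fit.

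The model $\mathcal M_k$ has singular points at which jumps coalesce. The following example shows that the loss does not require such points.

**Theorem 4.** *Let Assumptions **A** and **B** hold with $\beta>1/2$, and let $\mathcal M$ consist of the functions*

$$m_\vartheta=(1+\vartheta)\,1_{[1/4,\ 1/2+\vartheta^2]},\qquad|\vartheta|\le1/2.$$

*The map $\vartheta\mapsto Km_\vartheta\in L_2(\mathbb R)$ is injective and continuously differentiable, and its derivative never vanishes. Nevertheless, for all large $n$,*

$$cR_2\le\rho_n(\mathcal M)\le CR_2(\log N)^{s/(2s+2\beta+1)}.$$

## 5 Properties of the $L_2$-statistic

Bissantz et al. (2012) use the spectral cut-off estimator

$$\hat f_n(t)=\frac1{2\pi}\int_{-1/h}^{1/h}\frac{N^{-1}\sum_jY_{j,n}e^{-i\omega x_{j,n}}}{\mathcal F\psi(\omega)}\,e^{i\omega t}d\omega.$$

Their bias corrected statistic for the simple hypothesis $f=m$ is $\|\hat f_n-E_m\hat f_n\|^2$. We consider its minimum distance version

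$$T_n^*=\inf_{m\in\mathcal M_k}\|\hat f_n-E_m\hat f_n\|^2.$$

**Theorem 5.** *Let Assumptions **A** and **B** hold with $\beta\ge1/4$, and let $k\ge2$. For large $n$ there are $m_n\in\mathcal M_k$ and $f_n\in\mathcal M_k+U$ with $d(f_n,\mathcal M_k)\ge cR_3$ such that, for every deterministic sequence of bandwidths with $(\pi N)^{-1}\le h\le(\log N)^{-2}$,*

$$\sup_{x\in\mathbb R}\big|P_{f_n}(T_n^*>x)-P_{m_n}(T_n^*>x)\big|\to0.$$

Thus no deterministic choice of the critical value and of a bandwidth in this range makes $T_n^*$ rate optimal. The test which attains $R_2$ contains an additional step. It follows each apparent jump from coarse to fine scales and checks that the jump stays sharp.

**Example 1.** Let $\psi$ be the Laplace density and $s=2$. A given box function can be tested at the rate $N^{-4/17}$. The hypothesis that $f$ is some box function can be tested at the rate $N^{-4/18}$ and no faster. The statistic $T_n^*$ has asymptotically trivial power against some alternatives at distance of order $N^{-4/19}$.

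## 6 Proofs

We drop the second index of $x_{i,n}$ and $\varepsilon_{i,n}$, put $\nu=\sigma/\sqrt N$, and take $n$ large. By Assumption **C** there is a $\nu^2$-net $\mathcal N\subset\mathcal M$ with $|\mathcal N|\le N^C$.

Fix an integer $q>s+\beta+1$ and a function $\phi\in C^\infty$ supported in $[1,2]$, with $\int\phi=1$ and $\int x^j\phi(x)dx=0$ for $1\le j<q$. Then $|1-\mathcal F\phi(\omega)|\le C\min(1,|\omega|)^q$. Write $\phi_b=b^{-1}\phi(\cdot/b)$ for $0<b\le1$. Taylor's formula gives

$$\|u-\phi_b*u\|_\infty+\|u-\phi_b*u\|\le Cb^s,\qquad u\in U. \tag{6}$$

Assumption **A**, Parseval's equation and the Cauchy–Schwarz inequality give

$$\|\phi_b*v\|\le Cb^{-\beta}\|Kv\|,\qquad\|\phi_b*v\|_\infty\le Cb^{-\beta-1/2}\|Kv\|,\qquad v\in L_2(\mathbb R). \tag{7}$$

### 6.1 Reduction to white noise

We use the interpolation argument of Brown and Low (1996) and Reiß (2008). Let $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $I_ng=\sum_{|i|\le n}g(x_i)\operatorname{sinc}(N\cdot-i)$. The functions $\sqrt N\operatorname{sinc}(N\cdot-i)$ are orthonormal.

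**Lemma 6.1.** *Uniformly over functions $f$ which vanish outside $[0,1]$ and have total variation at most $C$, we have $\|I_nKf-Kf\|=o(\nu)$.*

*Proof:* The function $g=Kf$ is continuous, and $|\mathcal Fg(\omega)|\le C(1+|\omega|)^{-1-\beta}$. Let $I_\infty g$ be the interpolation series over all $i\in\mathbb Z$. Its Fourier transform equals $\sum_{l\in\mathbb Z}\mathcal Fg(\omega+2\pi Nl)$ on $[-\pi N,\pi N]$ and vanishes elsewhere. Hence $\|I_\infty g-g\|^2\le CN^{-1-2\beta}$. Moreover,

$$\|I_\infty g-I_ng\|^2=\frac1N\sum_{|i|>n}g(x_i)^2\le\frac CN\sum_{|i|>n}\int_0^1\psi^2(x_i-t)\,dt\le C\int_{|x|>1/a_n-1}\psi^2,$$

and Assumption **B** applies. $\square$

Consider the white noise model

$$Y(v)=\langle Kf,v\rangle+\nu\,\xi(v),\qquad v\in L_2(\mathbb R), \tag{8}$$

where $\xi$ is an isonormal Gaussian process. The laws corresponding to two drifts $g$ and $g'$ have total variation distance at most $\|g-g'\|/\nu$. If the drift $Kf$ is replaced by $I_nKf$, the variables $NY(\operatorname{sinc}(N\cdot-i))$, $|i|\le n$, are sufficient and have the law (1).

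By Lemma 6.1, a test in either of the models (1) and (8) therefore yields a test in the other whose rejection probabilities differ by $o(1)$, uniformly on $\mathcal M+U$. As $\alpha\in(0,1)$ is arbitrary, it suffices to prove Theorems 1–4 in model (8).

### 6.2 Proof of Theorem 1

The upper bound follows from the next lemma, because (9) implies $d(f,\mathcal M)\le CR_1+\Omega(C\nu\sqrt{\log N})$. The test combines a $\chi^2$-statistic with linear tests between convex sets, a device used by Birgé (1983) and Goldenshluger et al. (2015).

**Lemma 6.2.** *For every $\alpha\in(0,1)$ there is a test $\varphi_1$ of level $\alpha$ on $\mathcal M$ with the following property. If $f=m+u$ with $m\in\mathcal M$, $u\in U$ and $E_f(1-\varphi_1)>\alpha$, then there are $m'\in\mathcal M$ and $\bar u\in U$ with*

$$\|K(m+\bar u-m')\|\le C\nu\sqrt{\log N},\qquad\|u-\bar u\|\le CR_1. \tag{9}$$

*Proof:* Let $D\asymp\nu^{-1/(s+\beta+1/4)}$ be an integer, so that $D^{-s}\asymp R_1$. Fix a smooth compactly supported function $\chi_1$ which equals $1$ on $[0,1]$. Let $V$ be the space of all functions $(K^*)^{-1}(\chi_1P)$, where $P$ is a real trigonometric polynomial of period $1$ and degree at most $D$. Its dimension is $D'=2D+1$. Let $\Pi$ be the orthogonal projection onto $V$.

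By Assumption **A** and Bernstein's inequality, $\|(K^*)^{-1}(\chi_1P)\|\le CD^\beta\|P\|_{L_2[0,1]}$. If $z\in U-U$ and $P$ is its Fourier sum of degree $D$ on $[0,1]$, then

$$\|P\|^2_{L_2[0,1]}=\langle Kz,(K^*)^{-1}(\chi_1P)\rangle\le CD^\beta\|\Pi Kz\|\,\|P\|_{L_2[0,1]}.$$

Together with Jackson's inequality this yields

$$\|z\|\le CD^\beta\|\Pi Kz\|+CD^{-s},\qquad z\in U-U. \tag{10}$$

For $m,m'\in\mathcal N$ let $g_{m,m'}$ be the element of smallest norm in the compact convex set $K(m-m'+U)$. Let $e_{m,m'}=g_{m,m'}/\|g_{m,m'}\|$, with $0/0=0$. By convexity,

$$\langle K(m+u-m'),e_{m,m'}\rangle\ge\|g_{m,m'}\|\qquad\text{for all }u\in U. \tag{11}$$

Choose $\Lambda$ with $P(|\chi^2_{D'}-D'|>\Lambda\sqrt{D'})\le\alpha/2$. Choose $\ell=C\sqrt{\log N}$ so large that any $2|\mathcal N|$ standard normal variables all lie in $[-\ell,\ell]$ with probability $1-o(1)$. We say that $m'\in\mathcal N$ *passes* if

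$$\|\Pi(Y-Km')\|^2\le\nu^2\big(D'+\Lambda\sqrt{D'}\big)\quad\text{and}\quad\max_{m\in\mathcal N}\big(Y(e_{m,m'})-\langle Km',e_{m,m'}\rangle\big)\le\nu\ell.$$

The test $\varphi_1$ rejects if no $m'$ passes.

Moving $m$ to the nearest point of $\mathcal N$ changes probabilities by $O(\nu)$ and the first norm in (9) by $O(\nu^2)$. So we may assume $m\in\mathcal N$. If $f=m$, then $m$ passes with probability at least $1-\alpha/2-o(1)$.

Now let $f=m+u$. With probability at least $1-\alpha/2-o(1)$ we have $\|\Pi\xi\|^2\ge D'-\Lambda\sqrt{D'}$ and, for all $m'\in\mathcal N$,

$$|\xi(e_{m,m'})|\le\ell,\qquad|\xi(\Pi K(f-m'))|\le\ell\,\|\Pi K(f-m')\|.$$

If the test accepts with probability more than $\alpha-o(1)$, there is an outcome in this event for which some $m'$ passes. Then (11) gives $\|g_{m,m'}\|\le2\nu\ell$. Writing $g_{m,m'}=K(m+\bar u-m')$, we obtain the first part of (9).

Further, $y=\|\Pi K(f-m')\|$ satisfies $y^2-2\nu\ell y\le2\Lambda\nu^2\sqrt{D'}$, so $y\le C\nu D^{1/4}$. Hence $\|\Pi K(u-\bar u)\|\le y+2\nu\ell\le C\nu D^{1/4}$, and (10) gives the second part of (9). $\square$

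We turn to the lower bound. If $\rho<\Omega(c\nu)$, some element of $H_1(\rho)$ and some element of $H_0$ have laws at total variation distance at most $c$. Hence $\rho_n(\mathcal M)\ge\Omega(c\nu)$, with $c$ depending only on $\alpha$.

For the term $R_1$ we use Ingster's random signs (see Ingster and Suslina (2003)). Let $\chi=\chi_0^{(q)}$, where $\chi_0\ne0$ is smooth and supported in $[0,1]$. Every linear combination $z$ of the functions $\chi(\cdot/b-i)$, $i\in\mathbb Z$, equals $b^qZ^{(q)}$ for a function $Z$ with $\|Z\|\le C\|z\|$. Splitting the frequency axis at $|\omega|=1/b$ gives

$$\|Kz\|\le Cb^\beta\|z\|. \tag{12}$$

Fix $m\in\mathcal M$. Put $u_i=c_0D^{-s}\chi(D\cdot-i)$ and $u=\sum_{i=0}^{D-1}\eta_iu_i$, with independent uniform signs $\eta_i$. For small $c_0$ we have $u\in U$, and $\|u\|\asymp R_1$.

By (12), the matrix $G=(\nu^{-2}\langle Ku_i,Ku_j\rangle)$ has operator norm at most $Cc_0^2D^{-1/2}$. Let $\eta'$ be an independent copy of $\eta$. The likelihood ratio of the mixture of the laws $P_{m+u}$ with respect to $P_m$ has second moment

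$$E\exp(\eta^TG\eta')\le E\exp(|G\eta|^2/2)\le\exp(Cc_0^4).$$

This is arbitrarily close to $1$ for small $c_0$.

It remains to check the separation. For fixed $w$, the inequality $\|u-w\|\le\|u\|/2$ forces $w\ne0$ and $|\langle u,w\rangle|\ge\frac{\sqrt3}2\|u\|\|w\|$. By Hoeffding's inequality this has probability at most $2e^{-3D/8}$. A union bound over $w\in\mathcal N-m$ shows that $d(m+u,\mathcal M)\ge\|u\|/2-\nu^2$ with probability $1-o(1)$. Hence $\rho_n(\mathcal M)\ge cR_1$. $\square$

### 6.3 Proof of Theorem 2

(a) Summing (5) over dyadic frequency bands gives $\|m-\phi_b*m\|\le Cb^r$ for $m\in\mathcal M$. Let $v=m+u-m'$ with $\|Kv\|\le\delta\le1$. By (6) and (7), $\|v\|\le C(b^{-\beta}\delta+b^r)$. The choice $b=\delta^{1/(r+\beta)}$ yields $\Omega(\delta)\le C\delta^{r/(r+\beta)}$, and Theorem 1 applies. Finally, $r/(2r+2\beta)>2s/(4s+4\beta+1)$ holds exactly if $r>r^*$.

(b) Let $z_0\neq0$ be smooth and supported in $[1/2,1]$. With $\chi$ as above, put

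$$m=\sum_{i\ge0}z_i,\qquad z_i=b_i^{r-1/2}\chi(\cdot/b_i-1)\quad(i\ge1),$$

where the numbers $b_1\le1/4$ and $b_{i+1}\le b_i/2$ are chosen below. The supports do not overlap. The total variation of $m$ is finite because $r>1/2$. For $i\ge1$, the $L_2$-norm of $\mathcal Fz_i$ on $\{|\omega|>T\}$ is at most $Cb_i^r\min(1,(b_iT)^{-r-1})$. Summing over $i$ gives (5).

Let $m_{<i}=z_0+\dots+z_{i-1}$. Choose $\vartheta_i\in(0,1]$, depending only on $b_1,\dots,b_{i-1}$, such that $f_i=\vartheta_im_{<i}\in U$. By (12), $\|K(f_i-\vartheta_im)\|\le Cb_i^{r+\beta}$. For every $\vartheta$,

$$\|f_i-\vartheta m\|^2=(\vartheta_i-\vartheta)^2\|m_{<i}\|^2+\vartheta^2\|m-m_{<i}\|^2\ge c\,\vartheta_i^2b_i^{2r}.$$

Now take $b_i=c_0N^{-1/(2r+2\beta)}$ at a sample size $n=n_i$, with $c_0$ small. The lower bound $\rho_n\ge\Omega(c\nu)$ gives $\rho_{n_i}(\mathcal M)\ge c\,\vartheta_iN^{-r/(2r+2\beta)}$. It suffices to choose $n_i$ so large that $b_i$ satisfies the constraints above and $c\,\vartheta_i\log N\ge1$. $\square$

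### 6.4 Proof of Theorem 3

Let $\mu=(\log N/N)^{1/(4\beta+2)}$. Theorem 1 and Theorem 2(a) with $r=1/2$ give $cR_1\le\rho_n(\mathcal M_k)\le C(R_1+\mu)$. We shall prove

$$c\min(R_2,\mu)\le\rho_n(\mathcal M_k)\le CR_2. \tag{13}$$

Since $R_1\le R_2$, the rate is then the median of $R_1$, $\mu$ and $R_2$. Comparing exponents gives the three cases of the theorem.

**The lower bound in (13).** In the next lemma a smooth function absorbs the low frequencies of a step function. This idea is known from lower bounds for change point estimation, see Neumann (1997) and Goldenshluger et al. (2006).

**Lemma 6.3.** *Let $b\le1/16$ and $0<\gamma\le c_0b^s$, where $c_0\le1$ is sufficiently small. Let $Q,S\subset[0,7/8]$ be intervals with $|S|=\gamma^2$, and let $w=\gamma1_Q+\theta1_S$ with $|\theta|\le2$. Then $u=\phi_b*w$ has the following properties, with $C$ independent of $c_0$.*

*(i) $u\in U$ and $\|u-\gamma1_Q\|\le C\gamma b^{1/2}$.*

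*(ii) $|\mathcal F(u-w)(\omega)|\le C\gamma b\min(1,|b\omega|)^{q-1}$.*

*(iii) If $\theta=0$ or $\beta\ge1/2$, then $\|K(u-w)\|\le C\gamma b^{\beta+1/2}$.*

*Proof:* Note that $\gamma\le b$. The function $u$ is supported in $[0,1]$, and $\|u^{(j)}\|_\infty\le C_jb^{-j}(\gamma+\gamma^2/b)\le2C_j\gamma b^{-j}$ for all $j$. So its Hölder constant is at most $Cc_0\le L$. Moreover, $\|\phi_b*1_Q-1_Q\|\le Cb^{1/2}$ and $\|\phi_b*1_S\|\le C\gamma^2b^{-1/2}$. This proves (i). Next,

$$|\mathcal F(u-w)(\omega)|\le C\min(1,|b\omega|)^q\Big(\frac\gamma{|\omega|}+|\theta|\min\Big(\gamma^2,\frac1{|\omega|}\Big)\Big),$$

which gives (ii).

The first summand contributes at most $C\gamma^2b^{2\beta+1}$ to $\|K(u-w)\|^2$. If $\beta\ge1/2$, the second contributes at most

$$C\gamma^4b^{2\beta-1}+Cb^{2\beta-1}\int_1^\infty\min(\gamma^4,\omega^{-2})\frac{d\omega}\omega\le C\gamma^2b^{2\beta+1}\,(\gamma/b)^2\log(1/\gamma).$$

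Since $\gamma/b\le\gamma^{1-1/s}$ and $s>1$, the factor $(\gamma/b)^2\log(1/\gamma)$ is bounded. This proves (iii). $\square$

Let $m_0$ be the sum of the indicators of $\lfloor k/2\rfloor-1$ fixed disjoint closed intervals of positive length in $[7/8,1]$. Put $Q=[1/2,3/4]$ and $S_t=[t,t+\gamma^2]$ for $t\in[1/8,1/4]$. Both $m_0+1_{S_t}$ and $m'=m_0+\gamma1_Q$ belong to $\mathcal M_k$. The function $F_t=m_0+1_{S_t}+\gamma1_Q$ has more than $k$ jumps.

Surround the jumps of $F_t$ by disjoint centred open intervals, of length $\gamma^2$ at the two ends of $S_t$ and of a fixed length elsewhere. Every member of $\mathcal M_k$ is constant on one of these intervals. Therefore

$$d(F_t,\mathcal M_k)\ge c\gamma. \tag{14}$$

Set $b=\nu^{1/(s+\beta+1/2)}$, so that $b^s\asymp R_2$.

*Case $\beta\ge1/2$.* Take $\gamma=c_0b^s$, fix $t$, and put

$$w=\gamma1_Q-1_{S_t},\qquad u=\phi_b*w,\qquad f=m_0+1_{S_t}+u. \tag{15}$$

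By Lemma 6.3(i) and (14), we have $f\in\mathcal M_k+U$ and $d(f,\mathcal M_k)\ge c\gamma$. Since $f-m'=u-w$, Lemma 6.3(iii) gives $\|K(f-m')\|\le Cc_0\nu$. For small $c_0$ it follows that $\rho_n(\mathcal M_k)\ge cR_2$.

Suppose in addition that $k=2$, so that $m_0=0$. For an interval $I$ put $\kappa(I)=|I|^{-1/2}|\int_If|$. Then $\min_\vartheta\|f-\vartheta1_I\|^2=\|f\|^2-\kappa(I)^2$. The function $u$ vanishes on $(-\infty,t+b]$. So if $I$ lies in this half-line, then $\kappa(I)\le\gamma$, with equality only for $I=S_t$. Any other interval misses $S_t$ or has length at least $b-\gamma^2$, and hence

$$\kappa(I)\le\gamma^2(b-\gamma^2)^{-1/2}+\|u\|=\gamma/2+o(\gamma).$$

Thus $1_{S_t}$ is the unique best approximation of $f$, and the residual is $u\in U$. This proves the last sentence of the theorem.

*Case $\beta<1/2$.* Take $\gamma=c_0\min(b^s,\mu)$ and put

$$f^\circ=m_0+\gamma\,\phi_b*1_Q,\qquad f_t=f^\circ+1_{S_t}.$$

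As before, $f_t\in\mathcal M_k+U$ and $d(f_t,\mathcal M_k)\ge c\gamma$. Lemma 6.3(iii) with $\theta=0$ gives $\|K(f^\circ-m')\|\le Cc_0\nu$. It remains to show that $P_{f^\circ}$ is close to the mixture of the laws $P_{f_t}$, with $t$ uniform on $[1/8,1/4]$.

Let $\tau=\gamma^2$ and $\Gamma(t-t')=\langle K1_{S_t},K1_{S_{t'}}\rangle$. Then

$$0\le\mathcal F\Gamma(\omega)\le C(1+|\omega|)^{-2\beta}\min(\tau^2,\omega^{-2}).$$

Consequently $\|\Gamma\|_\infty\le C\tau^{2\beta+1}\le Cc_0^2\nu^2\log N$ and $\|\Gamma\|^2\le C\tau^2\cdot\tau^{2\beta+1}$. With $t'$ an independent copy of $t$, the $\chi^2$-divergence of the mixture from $P_{f^\circ}$ is

$$Ee^{\Gamma(t-t')/\nu^2}-1\le C\nu^{-2}\|\Gamma\|\,e^{\|\Gamma\|_\infty/\nu^2}\le C\tau^{1/2-\beta}N^{Cc_0^2}\log N.$$

Since $\tau\le b^{2s}$, this tends to zero if $c_0$ is small. The lower bound in (13) follows.

**The upper bound in (13).** We first describe the smooth functions which can imitate a step function.

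**Lemma 6.4.** *Let $w$ be a step function with at most $2k$ jumps which vanishes outside $[0,1]$. Let $u\in U$ satisfy $\|K(u-w)\|\le\delta$ with $0<\delta\le1$. Let $\tilde w$ be $w$ truncated at the levels $\pm\|u\|_\infty$. Then*

$$\|u\|_\infty\le C\delta^{s/(s+\beta+1/2)},\qquad\|u-\tilde w\|\le C\delta^{s/(s+\beta)}.$$

*Proof:* Let $X_b$ be the union of the intervals $[x,x+2b]$ over the jumps $x$ of $w$. Then $|X_b|\le4kb$, and $\phi_b*w=w$ off $X_b$.

First take $b=\delta^{1/(s+\beta+1/2)}$. By (6) and (7), $|u-w|\le Cb^s$ off $X_b$. So $u$ oscillates by at most $Cb^s$ on each component of the complement of $X_b$.

Any interval $I$ of length $8kb$ contains an open interval $I'$ of length $b$ which misses $X_b$. On $I$, the function $u$ is within $Cb^s$ of a Taylor polynomial of degree $s_0$. This polynomial is within $Cb^s$ of a constant on $I'$. By equivalence of norms on polynomials, the same is true on $I$. Hence $u$ also oscillates by at most $Cb^s$ on each component of $X_b$. There are at most $4k+1$ components of both kinds, and $u(0)=0$. This proves the first bound.

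Now take $b=\delta^{1/(s+\beta)}$. Off $X_b$ we have $|u-\tilde w|\le|u-\phi_b*w|$, and $\|u-\phi_b*w\|\le Cb^s$ by (6) and (7). The $L_2$-norm of $u-\tilde w$ on $X_b$ is at most

$$C\|u\|_\infty b^{1/2}\le C\delta^{(s+1/2)/(s+\beta+1/2)}\le C\delta^{s/(s+\beta)}.\qquad\square$$

The first bound and Theorem 1 already give the rate $R_2$ up to a logarithm. To remove the logarithm we follow large coefficients across scales, as is done in wavelet edge detection (Mallat and Hwang (1992)).

Let $B$ be the cardinal B-spline of integer order $p\ge\beta+2$, with support $[0,p]$. Put $B_{j,l}=B(2^j\cdot-l)$. Recall that $\sum_lB_{j,l}=1$, that at most $p$ terms of this sum are nonzero at any point, and that

$$B_{j,l}=\sum_{i=0}^p2^{1-p}\binom piB_{j+1,2l+i}. \tag{16}$$

In (16) the coefficients with even $i$ sum to one, and so do those with odd $i$. Define

$$\Delta_{j,l}(f)=-\int fB_{j,l}'.$$

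For a step function $w$ we have $\Delta_{j,l}(w)=\sum_xB_{j,l}(x)(w(x+)-w(x-))$. So if $m\in\mathcal M_k$, at most $pk$ of the numbers $\Delta_{j,l}(m)$ are nonzero at each level $j$. Choose integers $j_0<J$ with $2^{j_0}\asymp\log N$ and $2^{-Js}\asymp R_2$.

**Lemma 6.5.** *For every $\alpha\in(0,1)$ there is a test $\varphi_2$ of level $\alpha$ on $\mathcal M_k$ with the following property. If $f=m+u$ with $m\in\mathcal M_k$, $u\in U$ and $E_f(1-\varphi_2)>\alpha$, then $|\Delta_{j_0,l}(u)|\le CR_2$ for every $l$ such that the support of $B_{j_0,l}$ contains no jump of $m$.*

*Proof:* Put $\nu_j=2\nu\,2^{(J-j)/4}$ for $j_0\le j\le J$. Since $\sum_j\nu_j^{-2}\le\nu^{-2}$, randomization turns $Y$ into independent observations $Y^{(j)}$ of the form (8) with noise levels $\nu_j$. The estimator $\hat\Delta_{j,l}=-Y^{(j)}((K^*)^{-1}B_{j,l}')$ is unbiased for $\Delta_{j,l}(f)$. Its variance is at most

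$$C\nu_j^22^{j(2\beta+1)}\le CR_2^2\,2^{-(J-j)/2}.$$

Let $t_j=\Lambda R_22^{-(J-j)/8}$ and $H=pk+p+\lceil s\rceil$. Let $E_{j_0}$ be the set of all $l$ for which the support of $B_{j_0,l}$ meets $[0,1]$. For $j=j_0,\dots,J$ define successively

$$A_j=\{l\in E_j:|\hat\Delta_{j,l}|>t_j\},\qquad E_{j+1}=\{l':|l'-2l|\le H\text{ for some }l\in A_j\}.$$

The test stops and rejects as soon as $|A_j|>pk$. If this never happens, it accepts.

Let $\mathcal G$ be the event that $|\hat\Delta_{j,l}-\Delta_{j,l}(f)|\le t_j$ for all levels $j$ which are reached and all $l\in E_j$. The set $E_j$ is independent of $Y^{(j)}$. It has at most $C\log N$ elements for $j=j_0$, and at most $pk(2H+1)$ elements for $j>j_0$. By Chebyshev's inequality,

$$P_f(\mathcal G^c)\le C\Lambda^{-2}\Big(2^{-(J-j_0)/4}\log N+\sum_{j\le J}2^{-(J-j)/4}\Big)\le\alpha$$

for a large constant $\Lambda$. On $\mathcal G$, every $l\in A_j$ has $\Delta_{j,l}(f)\ne0$. So the test has level $\alpha$.

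If $E_f(1-\varphi_2)>\alpha$, there is an outcome in $\mathcal G$ for which the test accepts. Fix such an outcome. Then, for $j_0\le j\le J$,

$$|A_j|\le pk,\qquad|\Delta_{j,l}(f)|\le2t_j\quad\text{for }l\in E_j\setminus A_j. \tag{17}$$

Consider first the finest level. Every $l\in A_J$ lies in a block of $2H+1$ consecutive indices contained in $E_J$. At most $2pk$ indices $l'$ of the block belong to $A_J$ or have $\Delta_{J,l'}(m)\ne0$. At the others, of which there are more than $s_0$, we have $|\Delta_{J,l'}(u)|\le2t_J$. By Taylor's formula, $l'\mapsto\Delta_{J,l'}(u)$ differs on the block by at most $C2^{-Js}$ from a polynomial of degree at most $s_0$. Lagrange interpolation now gives

$$|\Delta_{J,l}(u)|\le CR_2,\qquad l\in A_J. \tag{18}$$

Suppose that the support $I$ of $B_{j_0,l_0}$ contains no jump of $m$. We may assume $l_0\in E_{j_0}$, since otherwise $\Delta_{j_0,l_0}(u)=0$. If the support of $B_{j,l}$ lies in $I$, then $\Delta_{j,l}(f)=\Delta_{j,l}(u)$. Let $W_j$ be the sum of $|\Delta_{j,l}(u)|$ over those $l\in A_j$ for which this is the case. By (17), $|\Delta_{j_0,l_0}(u)|\le W_{j_0}+2t_{j_0}$.

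Apply (16) to each term of $W_j$. At most $pk(p+1)$ indices of level $j+1$ occur. Each of them belongs to $E_{j+1}$, has its support in $I$, and receives total weight at most one. So (17) yields

$$W_j\le W_{j+1}+2pk(p+1)\,t_{j+1}.$$

Since $\sum_jt_j\le CR_2$, and $W_J\le CR_2$ by (18), we obtain $|\Delta_{j_0,l_0}(u)|\le CR_2$. $\square$

The test $\max(\varphi_1,\varphi_2)$ has level $2\alpha$. Suppose that it accepts with probability more than $\alpha$ under $f=m+u$. We show that $d(f,\mathcal M_k)\le CR_2$. As $\alpha$ is arbitrary, this completes the proof of (13).

Take $m'$ and $\bar u$ from Lemma 6.2, and apply Lemma 6.4 to $\bar u$ and $w=m'-m$. We obtain a step function $\tilde w$, whose jumps are among those of $m$ and $m'$, with

$$\|u-\tilde w\|\le CR_1,\qquad\|\tilde w\|_\infty\le CR_2\sqrt{\log N},\qquad|m+\tilde w|\le1. \tag{19}$$

The last inequality holds because $m+\tilde w$ lies pointwise between $m$ and $m'$. By (19), $|\Delta_{j_0,l}(u-\tilde w)|\le C2^{j_0/2}R_1\le CR_2$. So the conclusion of Lemma 6.5 also holds with $\tilde w$ in place of $u$.

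Call a point *regular* if its distance from all jumps of $m$ and $m'$ exceeds $p2^{-j_0}$. Let $x<y$ be regular points in the same interval of constancy of $m$. Then

$$\tilde w(y)-\tilde w(x)=\sum_l\Delta_{j_0,l}(\tilde w),$$

where the sum runs over those $l$ for which the support of $B_{j_0,l}$ meets $[x,y]$. None of these supports contains a jump of $m$, and at most $2pk$ terms are nonzero. Hence $|\tilde w(y)-\tilde w(x)|\le CR_2$.

On each maximal interval of constancy $I$ of $m$ which contains a regular point $x_I$, put $m^*=m+\tilde w(x_I)$. If $I$ is unbounded, choose $x_I\notin[0,1]$. On the remaining intervals put $m^*=m$. Then $m^*\in\mathcal M_k$ by (19).

The function $m+\tilde w-m^*$ vanishes outside $[0,1]$. It is bounded by $CR_2$ at regular points, and by $2\|\tilde w\|_\infty$ on the remaining set, which has measure at most $C/\log N$. By (19), $\|f-m^*\|\le CR_2$. $\square$

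### 6.5 Proof of Theorem 4

Assumption **C** holds because $\|m_\vartheta-m_{\vartheta'}\|\le C|\vartheta-\vartheta'|^{1/2}$. Injectivity follows from that of $K$. Since $\beta>1/2$, we have $\psi\in L_2(\mathbb R)$. So $Km_\vartheta$ has the continuous derivative

$$K1_{[1/4,\,1/2+\vartheta^2]}+2\vartheta(1+\vartheta)\,\psi(\cdot-1/2-\vartheta^2).$$

This is the convolution of $\psi$ with a nonzero finite measure, and it is nonzero by Assumption **A**.

Since $d(m+u,\mathcal M)\le\|u\|$, Lemma 6.4 gives $\Omega(\delta)\le C\delta^{s/(s+\beta+1/2)}$. Theorem 1 then yields the upper bound.

For the lower bound let $b=\nu^{1/(s+\beta+1/2)}$, $\gamma=c_0b^s$ and $Q=[1/4,1/2]$. The function $1_Q$ belongs to $\mathcal M$, and

$$w=m_\gamma-1_Q=\gamma1_Q+(1+\gamma)1_{(1/2,\,1/2+\gamma^2]}$$

has the form required in Lemma 6.3. Put $f=1_Q+\phi_b*w$. Then $f\in\mathcal M+U$, $\|K(f-m_\gamma)\|\le Cc_0\nu$ and $\|f-(1+\gamma)1_Q\|=o(\gamma)$. For $|\vartheta|\le1/2$,

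$$\|(1+\gamma)1_Q-m_\vartheta\|^2=\tfrac14(\gamma-\vartheta)^2+(1+\vartheta)^2\vartheta^2\ge\gamma^2/8.$$

Hence $\Omega(Cc_0\nu)\ge c\gamma$, and Theorem 1 applies for small $c_0$. $\square$

### 6.6 Proof of Theorem 5

Here we work in model (1). Let $f_n$ be the function in (15) and $m_n=m'$, now with $b=\nu^{1/(s+\beta+3/4)}$ and $\gamma=c_0b^s\asymp R_3$. By Lemma 6.3(i) and (14), we have $f_n\in\mathcal M_k+U$ and $d(f_n,\mathcal M_k)\ge cR_3$.

Let $\Pi_h$ be the projection onto the frequencies $|\omega|\le1/h$. Put $\lambda=\nu^2h^{-2\beta}$ and $D=1/(a_nh)$. Then $\log N=o(\sqrt D)$. Since $0\le\beta-1/4\le q-1$, Lemma 6.3(ii) gives $|\mathcal F(f_n-m_n)(\omega)|\le C\gamma b|b\omega|^{\beta-1/4}$. Therefore

$$\|\Pi_h(f_n-m_n)\|^2\le Cb^{2s+2\beta+3/2}h^{-2\beta-1/2}=C\lambda\sqrt{a_nD}=o(\lambda\sqrt D). \tag{20}$$

As $1/h\le\pi N$, we have $\hat f_n=K^{-1}\Pi_hI_nKf+\zeta$, where $\zeta=K^{-1}\Pi_h\sum_i\varepsilon_i\operatorname{sinc}(N\cdot-i)$. The covariance operator $\Sigma$ of $\zeta$ has norm at most $C\lambda$. Its nonzero eigenvalues are those of the matrix with entries

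$$\frac{\sigma^2}{2\pi N^2}\int_{-1/h}^{1/h}\frac{\cos(\omega(x_i-x_j))}{|\mathcal F\psi(\omega)|^2}\,d\omega.$$

These entries are of exact order $N^{-2}h^{-2\beta-1}$ if $|x_i-x_j|\le h$, which is the case for at least $nNh$ pairs. Hence $\operatorname{tr}\Sigma\le C\lambda D$ and $\operatorname{tr}\Sigma^2\ge c\lambda^2D$. By Lyapunov's theorem, the standardized variable $\|\zeta\|^2$ is asymptotically normal, and its standard deviation before standardization is at least $c\lambda\sqrt D$. It therefore suffices to show that, for both $f=f_n$ and $f=m_n$,

$$T_n^*=\|\zeta\|^2+o_P(\lambda\sqrt D). \tag{21}$$

Add $m_n$ to the net $\mathcal N$, and let $T^\circ=\min_{m\in\mathcal N}\|\zeta+\Pi_h(f-m)\|^2$. For every $z\neq0$ we have $\|\zeta+z\|^2\ge\|\zeta\|^2-\langle\zeta,z/\|z\|\rangle^2$. A union bound over $\mathcal N$ thus gives

$$T^\circ\ge\|\zeta\|^2-O_P(\lambda\log N).$$

Choosing $m=m_n$ and $z=\Pi_h(f-m_n)$ gives

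$$T^\circ\le\|\zeta\|^2+O_P(\sqrt\lambda\,\|z\|)+\|z\|^2.$$

By (20), $T^\circ=\|\zeta\|^2+o_P(\lambda\sqrt D)$. In particular $T^\circ=O_P(\lambda D)$.

Finally, Lemma 6.1 and the definition of the net show that $|\sqrt{T_n^*}-\sqrt{T^\circ}|\le Ch^{-\beta}o(\nu)+\nu^2=o(\sqrt\lambda)$. Hence $T_n^*-T^\circ=o_P(\lambda\sqrt D)$, which proves (21). $\square$
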